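\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\ins}{\operatorname{ins}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Strategy-Proof and Nearly Stable\\
Controlled School Choice Mechanisms\\
for Large Schools with Overlapping Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

We study school choice with $n$ students, $m$ schools and $Q$ seats. A student may belong to several of $d$ observable types, and each school's priority order may depend arbitrarily on how many students of each type it admits. Stable matchings need not exist. We measure instability by adding the number of students who must be disregarded to the tolerances that schools need in their type counts and vacancies. We construct a deterministic, exactly strategy-proof mechanism whose instability is $O(m(dn^{3}\ln ^{2}n)^{1/4})$ at every preference profile. For fixed $m$ and $d$, this is a vanishing fraction of $n$. No substitutability, continuity or uniqueness assumption is used. We also construct a lottery over strategy-proof mechanisms whose expected instability is $O(\sqrt{dmQ}\,\ln n)$. For fixed $d\geq 2$, this rate is optimal in the worst case up to the logarithm, even for bonus-point rules with two overlapping types. Without the incentive constraint, instability $O(dm)$ is attainable.

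\textbf{Keywords}: Controlled school choice; Overlapping types; Adjusted scoring; Approximate stability; Strategy-proofness

\textbf{JEL Classification Numbers}: C78; D47; D82 \newpage

\section{Introduction}

Affirmative action often concerns several characteristics at once. Brazilian federal universities consider both income and race (Ayg\"{u}n and B\'{o}, 2021), and Indian institutions protect both women and persons with disabilities (S\"{o}nmez and Yenmez, 2022). Such policies can make applicants complements. A newly admitted woman from the ethnic majority may replace a minority woman, after which the school wants a minority man whom it had rejected. Deferred acceptance cannot reverse that rejection.

Kitahara and Okumura (2025) let the priority order of a school change with the students it has admitted. Their adjusted scoring rule combines reserves, quotas and bonus points, and they give a stable and group strategy-proof mechanism for it. However, each student has one type, and the comparison of two students may respond only to the counts of their own two types. The authors point out that this excludes natural policies on gender and ethnicity together.

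In this study, we remove these restrictions. Types may overlap, and a school may attach any weak order to each vector of type counts. Types and priorities are known to the authority, and students report only their preferences. Since stable matchings may fail to exist, we keep strategy-proofness exact and ask how much stability must be given up.

We measure the loss in numbers of students. A matching has \textit{instability} at most $k$ if it becomes stable once a budget of $k$ is divided between two uses. The first is to disregard some students. The second is to give a school a tolerance $r$, which excuses $r$ vacant seats and any objection that would disappear if its type counts moved by at most $r$. Instability zero is stability in the sense of Kitahara and Okumura (2025). With $n$ students, $m$ schools, $Q$ seats and $d$ types, we obtain the following bounds. The upper bounds hold for all such priorities and at every preference profile.

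\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Mechanism & Instability & Result \\ \hline
No incentive constraint & $O(dm)$ & Proposition 1 \\ \hline
Strategy-proof, deterministic & $O(m(dn^{3}\ln ^{2}n)^{1/4})$ & Theorem 1 \\ \hline
Strategy-proof, random (in expectation) & $O(\sqrt{dmQ}\,\ln n)$ & Theorem 2 \\ \hline
Any strategy-proof (worst case, $d=2$) & $\Omega (\sqrt{mQ})$ & Theorem 3 \\ \hline
\end{tabular}
\end{center}

Theorem 1 is our main result. When the numbers of schools and types are fixed, every policy based on type counts can be carried out by a deterministic strategy-proof mechanism, up to a vanishing fraction of the students. Theorems 2 and 3 give the cost of incentives when lotteries are allowed. For fixed $d\geq 2$ and average capacity $q$, the worst-case instability per school is of order $\sqrt{q}$, up to a factor $\ln n$. Without incentives, it is bounded by a constant.

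The difficulty behind Theorem 1 is that a market may have several distant equilibria. A mechanism must then switch between them somewhere, and at a switch a large fraction of the students can be pivotal. We let each student face the admission standards given by a \textit{guess} of the selected equilibrium, computed without her report. We then design the selection so that almost all guesses are right at every profile.

\section{Literature Review}

The closest study is Kitahara and Okumura (2025), from which we take the definition of stability and the adjusted scoring rule. \c{C}elebi and Flynn (2023) study similar adaptive priorities as optimal policies. With disjoint types, the mechanism of Kitahara and Okumura is exactly stable and is preferable to ours.

Kurata et al. (2017) and S\"{o}nmez and Yenmez (2022) handle overlapping types by counting an admitted student toward only one of her types. Do\u{g}an et al. (2026) study overlapping reserves with reserve-specific priorities, and Bando et al. (2025) study path-independent choice with ties. Exact results in this literature rely on special structure of the admission rule, typically the substitutability and size monotonicity of Hatfield and Milgrom (2005). We take the rule as given and assume neither.

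Che et al. (2019) show that approximately stable matchings exist in large markets with continuous but non-substitutable preferences. Nguyen and Vohra (2019) obtain stable matchings that nearly satisfy proportionality constraints. Our Proposition 1 follows the fixed-point and rounding approach of these studies and of Budish (2011), and serves as a benchmark.

On incentives, Azevedo and Budish (2019) and Kannan et al. (2015) weaken strategy-proofness to an approximate requirement. C\'{o}rdoba and Hammond (1998), Kovalenkov (2002) and Hashimoto (2018) keep it exact by offering each agent terms computed from the reports of the others. Their approximations use regularity or continuity in a limit economy. Another route is to compute the terms from a random sample of agents (Goldberg et al., 2006; Balcan et al., 2008; Nguyen et al., 2023). Theorem 1 needs neither regularity nor a lottery, and it holds at every profile. We know of no earlier result of this kind for non-substitutable priorities.

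Its key step, Lemma 3, draws on several earlier ideas. Goldberg and Hartline (2003) use random rounding to make the agents' estimates agree. Aggarwal et al. (2011) derandomize auctions through a hat-guessing game, but their bidders may be offered different prices, whereas almost all of our students must face the same standards. We combine the halving argument (Littlestone, 1988) with a partition in which every point is close to few cells, as in Vander Woude et al. (2022). Theorem 2 combines noisy optimization, as in McSherry and Talwar (2007), with a winner-gap argument, as in Beier and V\"{o}cking (2006).

\section{Basic Model}

There are a set $I$ of $n\geq 2$ students and a set $S$ of $m$ schools. School $s$ has $q_{s}\geq 1$ seats, and $Q=\sum_{s}q_{s}$. An \textbf{assignment} is a map $\mu :I\rightarrow S\cup \{\emptyset \}$, and $\mu (s)$ denotes the set of students assigned to $s$. It is a \textbf{matching} if $|\mu (s)|\leq q_{s}$ for all $s$.

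Student $i$ has a strict preference $P_{i}$ over $S\cup \{\emptyset \}$, with weak part $R_{i}$. The set of such preferences is $\mathcal{P}$, so $|\mathcal{P}|=(m+1)!$. We say that $i$ \textbf{desires} $s$ at $\mu $ if $sP_{i}\mu (i)$.

The set of types is $T=\{1,\ldots ,d\}$, where $1\leq d\leq n$. At school $s$, student $i$ has a set of types $\tau ^{s}(i)\subseteq T$. For $J\subseteq I$, let $x_{s}(J)$ be the vector whose $t$-th entry is the number of $i\in J$ with $t\in \tau ^{s}(i)$. It lies in $\mathcal{X}=\{0,\ldots ,n\}^{d}$. Throughout, $\Vert \cdot \Vert $ is the maximum norm.

For each $x\in \mathcal{X}$, school $s$ has a weak order $\succsim _{s}^{x}$ over $I\cup \{\emptyset \}$, with strict part $\succ _{s}^{x}$. This is its priority order when the students it holds have type counts $x$. \textit{No relation is assumed between the orders at different count vectors.}

For $J\subseteq I$ and $r\geq 0$, we write $i\succ _{s}^{J,r}j$ if $i\succ _{s}^{x}j$ for every $x\in \mathcal{X}$ with $\Vert x-x_{s}(J)\Vert \leq r$. We define $\succsim _{s}^{J,r}$ in the same way.

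\begin{definition}
Let $E\subseteq I$ and $r\in \mathbb{Z}_{+}^{S}$. An assignment $\mu $ is $(E,r)$\textbf{-stable} at $P$ if the following hold for all $s\in S$, $i\in I\setminus E$ and $j\in \mu (s)\setminus E$.

\begin{description}
\item[IR (Individual Rationality)] $\mu (i)R_{i}\emptyset $, and $\emptyset \succ _{s}^{\mu (s)\setminus \{j\},r_{s}}j$ does not hold.

\item[NW (Non-Wastefulness)] If $i$ desires $s$ and $i\succsim _{s}^{\mu (s),r_{s}}\emptyset $, then $|\mu (s)|\geq q_{s}-r_{s}$.

\item[F (Fairness)] If $i$ desires $s$, then $i\succ _{s}^{\mu (s)\setminus \{j\},r_{s}}j$ does not hold.
\end{description}

The \textbf{instability} $\ins(\mu ,P)$ is the least value of $|E|+\sum_{s}r_{s}$ for which $\mu $ is $(E,r)$-stable at $P$.
\end{definition}

A matching is \textbf{stable} if its instability is zero. Every assignment has instability at most $n$, and the empty matching has instability at most $Q$. Section 5 translates the tolerances into score points. As is familiar from other models with complementarities, instability zero may be unattainable.

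\paragraph*{Example 1}

School $s$ has two seats. It adds one point to a student's score for each of her types that is absent among the other students it holds. School $s^{\prime }$ has one seat and ranks student $3$ above student $1$. All students are acceptable to both schools.

\begin{center}
\begin{tabular}{|l|l|l|l|l|}
\hline
Student & 1 & 2 & 3 & 4 \\ \hline
Types & woman & none & minority & both \\ \hline
Score at $s$ & 0.8 & 0.6 & 0.4 & 0.2 \\ \hline
Acceptable schools, in order & $s^{\prime },s$ & $s$ & $s,s^{\prime }$ & $s$ \\ \hline
\end{tabular}
\end{center}

A stable matching must fill both schools. If $s^{\prime }$ holds $1$, then $3$ must be at $s$. But $4$ has justified envy toward $3$ when $\mu (s)=\{2,3\}$, and so does $2$ when $\mu (s)=\{3,4\}$. If $s^{\prime }$ holds $3$, then $\mu (s)$ is $\{2,4\}$, $\{1,4\}$ or $\{1,2\}$. In these cases, respectively, $1$ has justified envy toward $2$, $3$ toward $4$, and $3$ toward $2$. Hence no matching is stable.\newline

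Our mechanisms describe an outcome by who is eligible for each school. An \textbf{announcement} of $s$ is a triple $c_{s}=(\hat{x}_{s},A_{s},o_{s})$. Here $\hat{x}_{s}\in \mathcal{X}$ is a forecast of the type counts, $A_{s}\subseteq I$ is the set of eligible students, and $o_{s}\in \{0,1\}$ equals $1$ if the school is allowed to have vacancies. We require the following, where ``some $x$'' means some $x\in \mathcal{X}$ with $\Vert x-\hat{x}_{s}\Vert \leq 1$.

\begin{description}
\item[(1)] If $j\in A_{s}$ and $i\in I\setminus A_{s}$, then $j\succsim _{s}^{x}i$ for some $x$.

\item[(2)] If $j\in A_{s}$, then $j\succsim _{s}^{x}\emptyset $ for some $x$.

\item[(3)] If $o_{s}=1$ and $i\in I\setminus A_{s}$, then $\emptyset \succ _{s}^{x}i$ for some $x$.
\end{description}

Given $c=(c_{s})_{s\in S}$ and $P$, let $\nu _{c}(i)$ be the $P_{i}$-best element of $\{s:i\in A_{s}\}\cup \{\emptyset \}$. Given weights $w_{i}\geq 0$, the demand for $s$ and its composition are
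\begin{equation*}
D_{s}=\sum_{i\in \nu _{c}(s)}w_{i},\qquad X_{s}=\sum_{i\in \nu _{c}(s)}w_{i}\,x_{s}(\{i\}).
\end{equation*}
Given integer targets $1\leq \bar{q}_{s}\leq q_{s}$, the \textbf{clearing error} of $c$ is $\ell =\sum_{s}e_{s}$, where
\begin{equation*}
e_{s}=\max \left\{ \Vert X_{s}-\hat{x}_{s}\Vert ,\ D_{s}-\bar{q}_{s},\ (1-o_{s})(\bar{q}_{s}-D_{s})\right\} .
\end{equation*}
Unless stated otherwise, $w_{i}=1$ and $\bar{q}_{s}=q_{s}$. Note that $e_{s}$ is $1$-Lipschitz in $(D_{s},X_{s})$. Hence, with unit weights, one student's report changes $\ell $ by at most $2$.

The next two results say that a short list of announcements suffices for all preference profiles, and that a small clearing error gives a small instability.

\begin{lemma}
There is a set $\mathcal{C}$ of announcement profiles, depending only on the priorities, such that $|\mathcal{C}|\leq n^{9dm}$ and the following holds. For all preferences, all targets, all $W\geq 1$ and all weights $w_{i}\in \lbrack 0,W]$ with $\sum_{i}w_{i}\leq n$, some $c\in \mathcal{C}$ has clearing error at most $5dmW$.
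\end{lemma}

\begin{lemma}
Suppose that $c$ has clearing error $\ell $ at $P$ with unit weights and targets $\bar{q}$. If an assignment $\mu $ agrees with $\nu _{c}$ outside $E\subseteq I$, then
\begin{equation*}
\ins(\mu ,P)\leq \ell +3|E|+\sum\nolimits_{s}(q_{s}-\bar{q}_{s})+2m.
\end{equation*}
\end{lemma}

Both are proved in Appendix A. Take $c$ from Lemma 1 with unit weights, and unassign at most $\ell $ students to meet the capacities. Lemma 2 then gives our benchmark.

\begin{proposition}
At every preference profile, some matching has instability at most $22dm$.
\end{proposition}

\section{Mechanisms}

Fix the capacities, types and priorities. A \textbf{mechanism} $\phi $ maps each $P\in \mathcal{P}^{I}$ to a matching. It is \textbf{strategy-proof} if $\phi (P)(i)\,R_{i}\,\phi (P_{i}^{\prime },P_{-i})(i)$ for all $P$, $i$ and $P_{i}^{\prime }$. A \textbf{random mechanism} maps each profile to a lottery over matchings. It is strategy-proof if no misreport raises a student's probability of obtaining one of her $k$ best options, for any $k$. A lottery over strategy-proof mechanisms has this property, and it remains strategy-proof after the lottery is revealed.

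\begin{theorem}
For any capacities, types and priorities as in Section 3, the following hold.

\begin{description}
\item[(a)] There is a deterministic strategy-proof mechanism $\phi $ such that, at every $P$,
\begin{equation*}
\ins(\phi (P),P)\leq 100\,m\,(d\,n^{3}\ln ^{2}n)^{1/4}.
\end{equation*}

\item[(b)] There is a deterministic strategy-proof map from profiles to assignments, which may exceed capacities, such that at every $P$ both the instability and the total excess over the capacities are at most $100\,(d\,m\,n^{3}\ln ^{2}n)^{1/4}$.
\end{description}

Neither assigns a student to a school that she finds unacceptable.
\end{theorem}

The bound in (a) is $o(n)$ when $dm^{4}\ln ^{2}n=o(n)$. The bound in (b) is $o(n)$ as soon as $n/m$ is large compared with $d\ln ^{2}n$.

The proof is in Appendix B, and we describe the idea here. If the announcement were fixed, letting each student choose among the schools for which she is eligible would be strategy-proof. But the announcement must respond to the reports. One might exclude every student who can affect it. The next example shows why this is not enough.

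\paragraph*{Example 2}

Each student reports $0$ or $1$. A deterministic rule must announce $c$ if fewer than a third of them report $1$, and $c^{\prime }$ if more than two thirds do. In between, it may announce either. Among the profiles at which it announces $c^{\prime }$, take one with the fewest reports of $1$. At least $n/3$ students report $1$ there, and each of them can change the announcement.\newline

Therefore, pivotal students must be served too, on terms that do not depend on their own reports. The following lemma makes this possible. It uses nothing about schools.

\begin{lemma}
Partition $I$ into blocks $B_{1},\ldots ,B_{K}$. For each $k$, let $\Omega _{k}$ be a nonempty finite set, and let the reports $P_{B_{k}}$ determine which of its elements are \textbf{valid}. Call an element \textbf{safe} for $P_{B_{k}}$ if it is valid for $P_{B_{k}}$ and remains valid after any change in one student's report. Suppose that, for all $k$ and $P_{B_{k}}$, at most a fraction $1/(16K)$ of $\Omega _{k}$ is unsafe.

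Then there are a selection $\omega (P)$ and guesses $\omega ^{i}(P_{-i})$, $i\in I$, all with values in $\Omega _{1}\times \cdots \times \Omega _{K}$, such that at every $P$:

\begin{description}
\item[(i)] every component of $\omega (P)$ is valid;

\item[(ii)] at most $\log _{2}\lceil n\log _{2}|\mathcal{P}|\rceil $ blocks contain a student $i$ with $\omega ^{i}(P_{-i})\neq \omega (P)$.
\end{description}
\end{lemma}

In the proof, the blocks choose their elements in turn, which traces a path in a tree. A student who could steer the path in several directions guesses the one in which the later blocks have the most continuations. Each block with a wrong guess then halves the number of continuations. We show that the tree can be labelled, once and for all, so that this number starts at no more than $\lceil n\log _{2}|\mathcal{P}|\rceil $ at every profile.

We apply the lemma with $\Omega _{k}$ equal to the set of samples of a fixed size from $B_{k}$. A sample is valid if it predicts the demand of its block under every announcement in $\mathcal{C}$. The mechanism treats each student $i$ as follows.

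\textbf{Step} $1$ Compute the samples $\omega ^{i}(P_{-i})$. If $i$ belongs to one of them, leave her unassigned.

\textbf{Step} $2$ Otherwise, use only the reports of the sampled students to find the announcement with the least estimated clearing error. In part (a), the targets are set slightly below the capacities.

\textbf{Step} $3$ Give $i$ her best option under this announcement.

Her report plays no role before Step 3, so the mechanism is strategy-proof. By Lemma 3, almost all students face the same announcement. The seats held back accommodate the others.

With a lottery, we obtain a better rate and can respect the capacities even when there are many schools.

\begin{theorem}
There is an absolute constant $C$ with the following property. For any capacities, types and priorities as in Section 3, there is a lottery over deterministic strategy-proof mechanisms whose expected instability is at most $C\sqrt{dmQ}\,\ln n$ at every $P$.
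\end{theorem}

This is also proved in Appendix B. We perturb the clearing errors by independent noise and choose the best announcement. With high probability, it wins by a margin that no single student can overturn. Overdemanded schools are rationed in a random order, which keeps chains of displaced students short. The expected instability per seat vanishes whenever the average capacity $Q/m$ is large compared with $d\ln ^{2}n$.

\section{Adjusted scoring rule with overlapping types}

We now return to the rule that motivated the model. Student $i$ has a score $\sigma _{i}^{s}\in \lbrack 0,1]$ at school $s$, and each type $t$ carries a non-increasing bonus $\alpha _{t}^{s}$. An \textbf{adjusted scoring rule with overlapping types} ranks the students at $x$ by
\begin{equation*}
f_{i}^{s}(x)=\sigma _{i}^{s}+\sum_{t\in \tau ^{s}(i)}\alpha _{t}^{s}(x_{t}),
\end{equation*}
and gives $\emptyset $ a constant score $\underline{\sigma }^{s}$. If each student has one type, this is the rule of Kitahara and Okumura (2025). Step functions give reserves and quotas under which a student counts toward all of her types. Theorems 1 and 2 apply to all of these rules, and also to bonuses that depend on the whole vector $x$.

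When bonuses change gradually, a tolerance can be read in score points. Suppose that $|f_{i}^{s}(x)-f_{i}^{s}(x^{\prime })|\leq L\Vert x-x^{\prime }\Vert /q_{s}$ for all $s$, $i$, $x$ and $x^{\prime }$. Let $\mu $ be $(E,r)$-stable, let $i\notin E$ desire $s$, and let $j\in \mu (s)\setminus E$. By \textbf{F}, $j$ scores at least as much as $i$ at some vector within $r_{s}$ of $x=x_{s}(\mu (s)\setminus \{j\})$. Hence
\begin{equation*}
f_{i}^{s}(x)-f_{j}^{s}(x)\leq 2Lr_{s}/q_{s}.
\end{equation*}
If $(E,r)$ attains the instability, the capacity-weighted average of these margins is at most $2L\ins(\mu ,P)/Q$.

The next result shows that the rate in Theorem 2 is needed already for such rules.

\begin{theorem}
There are absolute constants $c_{0}>0$ and $N_{0}$ with the following property. For every $k\geq 1$ and every even $N\geq N_{0}$, there is a market with $m=4k$, $n=9kN$, $Q=19kN$ and $d=2$, in which all schools use adjusted scoring rules with overlapping types and linear bonuses, such that every strategy-proof random mechanism has expected instability at least $c_{0}\sqrt{mQ}$ at some $P$.
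\end{theorem}

The proof is in Appendix C. In the market, $N$ students rank two selective schools $a$ and $a^{\prime }$ first, in either order. A slight excess demand for $a$ starts a cycle of rejections that removes nearly all of them from $a$. In an ordinary market, they could still enter $a^{\prime }$. Here, some of the students rejected by $a$ have two types at their second choice, where each of them displaces two others. This passes the rejections on to $a^{\prime }$. Thus, admission to the pair $\{a,a^{\prime }\}$ depends on which order is more popular. Under strategy-proofness, however, a student's own order cannot affect her chance of entering the pair. With random orders, the majority has a margin of order $\sqrt{N}$, and the mechanism must make errors of that order.

By Proposition 1, the same markets have matchings with instability at most $44m$. The loss in Theorem 3 is therefore caused by incentives.

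\section{Concluding Remarks}

When schools are sufficiently large, exact strategy-proofness is compatible with approximate stability for every priority rule based on type counts. With lotteries and a fixed number $d\geq 2$ of types, the worst-case instability is of order $\sqrt{mQ}$, up to a factor $\ln n$.

The results have several limitations. First, we do not determine the best deterministic rate. For fixed $m\geq 4$ and $d\geq 2$, our bounds leave a gap between $n^{1/2}$ and $n^{3/4}(\ln n)^{1/2}$. We also do not know whether the bound of Theorem 1(b) can be attained without extra seats. Second, the bounds concern the sum over schools, so an individual school may be treated badly. Third, we do not claim group strategy-proofness.

Finally, the mechanisms show what is possible and are not ready for use. The constants are large, the search over announcements is exponential in $dm$, and the labelling in Lemma 3 comes from a probabilistic existence argument. The mechanism of Theorem 1 leaves the sampled students unassigned, and that of Theorem 2 may leave many students unassigned with small probability.

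\section*{References}

\begin{description}
\item Aggarwal, G., Fiat, A., Goldberg, A.V., Hartline, J.D., Immorlica, N., Sudan, M. 2011. ``Derandomization of auctions,'' Games and Economic Behavior 72(1), 1--11.

\item Ayg\"{u}n, O., B\'{o}, I. 2021. ``College admission with multidimensional privileges: The Brazilian affirmative action case,'' American Economic Journal: Microeconomics 13(3), 1--28.

\item Azevedo, E.M., Budish, E. 2019. ``Strategy-proofness in the large,'' Review of Economic Studies 86(1), 81--116.

\item Balcan, M.-F., Blum, A., Hartline, J.D., Mansour, Y. 2008. ``Reducing mechanism design to algorithm design via machine learning,'' Journal of Computer and System Sciences 74(8), 1245--1270.

\item Bando, K., Imamura, K., Kawase, Y. 2025. ``Properties of path-independent choice correspondences and their applications to efficient and stable matchings,'' arXiv:2502.09265.

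\item Beier, R., V\"{o}cking, B. 2006. ``Typical properties of winners and losers in discrete optimization,'' SIAM Journal on Computing 35(4), 855--881.

\item Budish, E. 2011. ``The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes,'' Journal of Political Economy 119(6), 1061--1103.

\item \c{C}elebi, O., Flynn, J.P. 2023. ``Adaptive priority mechanisms,'' Working paper.

\item Che, Y.-K., Kim, J., Kojima, F. 2019. ``Stable matching in large economies,'' Econometrica 87(1), 65--110.

\item C\'{o}rdoba, J.M., Hammond, P.J. 1998. ``Asymptotically strategy-proof Walrasian exchange,'' Mathematical Social Sciences 36(3), 185--212.

\item Do\u{g}an, B., Imamura, K., Yenmez, M.B. 2026. ``Overlapping reserves without a common priority: Theory and an application to school choice in Chile,'' arXiv:2610.28471.

\item Goldberg, A.V., Hartline, J.D. 2003. ``Competitiveness via consensus,'' Proceedings of SODA, 215--222.

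\item Goldberg, A.V., Hartline, J.D., Karlin, A.R., Saks, M., Wright, A. 2006. ``Competitive auctions,'' Games and Economic Behavior 55(2), 242--269.

\item Hashimoto, T. 2018. ``The generalized random priority mechanism with budgets,'' Journal of Economic Theory 177, 708--733.

\item Hatfield, J.W., Milgrom, P.R. 2005. ``Matching with contracts,'' American Economic Review 95(4), 913--935.

\item Hoeffding, W. 1963. ``Probability inequalities for sums of bounded random variables,'' Journal of the American Statistical Association 58, 13--30.

\item Kannan, S., Morgenstern, J., Roth, A., Wu, Z.S. 2015. ``Approximately stable, school optimal, and student-truthful many-to-one matchings (via differential privacy),'' Proceedings of SODA, 1890--1903.

\item Kitahara, M., Okumura, Y. 2025. ``A stable and strategy-proof controlled school choice mechanism with integrated and flexible rules,'' arXiv preprint, March 2025.

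\item Kovalenkov, A. 2002. ``Simple strategy-proof approximately Walrasian mechanisms,'' Journal of Economic Theory 103(2), 475--487.

\item Kurata, R., Hamada, N., Iwasaki, A., Yokoo, M. 2017. ``Controlled school choice with soft bounds and overlapping types,'' Journal of Artificial Intelligence Research 58, 153--184.

\item Littlestone, N. 1988. ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' Machine Learning 2, 285--318.

\item McSherry, F., Talwar, K. 2007. ``Mechanism design via differential privacy,'' Proceedings of FOCS, 94--103.

\item Nguyen, T., Teytelboym, A., Vardi, S. 2023. ``Dynamic combinatorial assignment,'' Working paper.

\item Nguyen, T., Vohra, R. 2019. ``Stable matching with proportionality constraints,'' Operations Research 67(6), 1503--1519.

\item Sauer, N. 1972. ``On the density of families of sets,'' Journal of Combinatorial Theory, Series A 13(1), 145--147.

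\item S\"{o}nmez, T., Yenmez, M.B. 2022. ``Affirmative action in India via vertical, horizontal, and overlapping reservations,'' Econometrica 90(3), 1143--1176.

\item Vander Woude, J., Dixon, P., Pavan, A., Radcliffe, J., Vinodchandran, N.V. 2022. ``Geometry of rounding,'' arXiv preprint.
\end{description}

\newpage

\section*{Appendix A}

We use the following standard bound. It holds because open half-spaces through the origin of $\mathbb{R}^{h}$ have VC dimension $h$.

\begin{remark}
(Sauer (1972)) For $v_{1},\ldots ,v_{n}\in \mathbb{R}^{h}$, there are at most $(n+1)^{h}$ sets of the form $\{i:v_{i}\cdot y>0\}$ with $y\in \mathbb{R}^{h}$.
\end{remark}

\subsection*{Proof of Lemma 1.}

First, we construct $\mathcal{C}$. Take the standard triangulation of $[0,n]^{d}$, which divides each unit cube into $d!$ simplices with vertices in $\mathcal{X}$. For each $s$, choose numbers $u_{i}^{s}(x)\in (-1,1)$, for $i\in I$ and $x\in \mathcal{X}$, such that
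\begin{itemize}
\item $u_{i}^{s}(x)>u_{j}^{s}(x)$ whenever $i\succ _{s}^{x}j$;

\item $u_{i}^{s}(x)>0$ if $i\succsim _{s}^{x}\emptyset $, and $u_{i}^{s}(x)<0$ otherwise.
\end{itemize}
These conditions define a nonempty open set. Hence we may also require that, for every simplex with vertices $x^{0},\ldots ,x^{d}$, any $d+2$ of the vectors
\begin{equation*}
v_{i}=(u_{i}^{s}(x^{0}),\ldots ,u_{i}^{s}(x^{d}),-1),\qquad i\in I,
\end{equation*}
are linearly independent. Extend $u_{i}^{s}$ to $[0,n]^{d}$ linearly on each simplex. If $z$ has barycentric coordinates $\lambda $ in this simplex, then $u_{i}^{s}(z)-p=v_{i}\cdot (\lambda ,p)$. Thus, for any $z$ and $p$, at most $d+1$ students satisfy $u_{i}^{s}(z)=p$.

Given a simplex, a point $z$ in it and $p\in \lbrack 0,1]$, let $\hat{x}_{s}=x^{0}$ and $A_{s}=\{i:u_{i}^{s}(z)>p\}$, and let $o_{s}=1$ if and only if $p=0$. Every vertex of the simplex is within distance $1$ of $\hat{x}_{s}$. If $u_{j}^{s}(z)>u_{i}^{s}(z)$, $u_{j}^{s}(z)>0$ or $u_{i}^{s}(z)\leq 0$, then the same inequality holds at some vertex. This gives conditions (1), (2) and (3), so the triple is an announcement. By Remark 1, the number of such triples is at most
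\begin{equation*}
2\cdot d!\,n^{d}(n+1)^{d+2}\leq n^{9d}.
\end{equation*}
Let $\mathcal{C}$ be the product of these sets over the schools.

Second, we find a fractional equilibrium. For $\theta \in \lbrack 0,1]^{I\times S}$, let
\begin{equation*}
\pi _{is}=\theta _{is}\prod_{s^{\prime }\in S:\,s^{\prime }P_{i}s}(1-\theta _{is^{\prime }})
\end{equation*}
if $sP_{i}\emptyset $, and let $\pi _{is}=0$ otherwise. Then $\sum_{s}\pi _{is}\leq 1$. Put $\tilde{D}_{s}=\sum_{i}w_{i}\pi _{is}$ and $\tilde{X}_{s}=\sum_{i}w_{i}\pi _{is}x_{s}(\{i\})\in \lbrack 0,n]^{d}$. Map $(z,p,\theta )\in \lbrack 0,n]^{dm}\times \lbrack 0,1]^{m}\times \lbrack 0,1]^{nm}$ to the set of $(z^{\prime },p^{\prime },\theta ^{\prime })$ with
\begin{equation*}
z_{s}^{\prime }=\tilde{X}_{s},\qquad p_{s}^{\prime }\in \arg \max_{y\in \lbrack 0,1]}y(\tilde{D}_{s}-\bar{q}_{s}),\qquad \theta _{is}^{\prime }\in \arg \max_{y\in \lbrack 0,1]}y(u_{i}^{s}(z_{s})-p_{s}).
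\end{equation*}
This correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. At the fixed point, $\tilde{D}_{s}>\bar{q}_{s}$ would imply $p_{s}=1$ and hence $\tilde{D}_{s}=0$. Therefore $\tilde{D}_{s}\leq \bar{q}_{s}$, with equality if $p_{s}>0$.

Third, let $c\in \mathcal{C}$ correspond to $(z,p)$. Evaluated at $(\tilde{D}_{s},\tilde{X}_{s})$, each $e_{s}$ is at most $1$. If $u_{i}^{s}(z_{s})\neq p_{s}$ for all $s$, then $\pi _{is}=1$ when $s=\nu _{c}(i)$, and $\pi _{is}=0$ otherwise. There are at most $(d+1)m$ other students. Moving one of them from $\pi _{i}$ to $\nu _{c}(i)$ changes $\sum_{s}e_{s}$ by at most $2W$. Hence the clearing error of $c$ is at most $m+2(d+1)mW\leq 5dmW$. \textbf{Q.E.D.}

\subsection*{Proof of Lemma 2.}

Let $h_{s}$ be the size of the symmetric difference of $\mu (s)$ and $\nu _{c}(s)$, so that $\sum_{s}h_{s}\leq 2|E|$. Let $r_{s}=e_{s}+h_{s}+(q_{s}-\bar{q}_{s})+2$. It suffices to show that $\mu $ is $(E,r)$-stable.

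Every $x$ within distance $1$ of $\hat{x}_{s}$ is within distance $r_{s}$ of $x_{s}(\mu (s))$ and of $x_{s}(\mu (s)\setminus \{j\})$, for any $j$. If $j\in \mu (s)\setminus E$, then $j\in A_{s}$. If $i\notin E$, then $\mu (i)R_{i}\emptyset $, and $i\notin A_{s}$ for every school $s$ that she desires. Hence (1) gives \textbf{F}, and (2) gives \textbf{IR}. If $o_{s}=1$, then (3) gives \textbf{NW}. If $o_{s}=0$, then $|\mu (s)|\geq \bar{q}_{s}-e_{s}-h_{s}\geq q_{s}-r_{s}$, which also gives \textbf{NW}. \textbf{Q.E.D.}

\section*{Appendix B}

Here we prove Lemma 3 and then Theorems 1 and 2.

\subsection*{Proof of Lemma 3.}

Consider the tree whose nodes of depth $k\in \{0,\ldots ,K\}$ are the sequences of $k$ positive integers. For each node $v$ of depth $k-1$ and each $j\geq 1$, label the edge from $v$ to its child $(v,j)$ with a uniformly random element of $\Omega _{k}$. The labels are independent. Almost surely, every element of $\Omega _{k}$ occurs on an edge out of every node of depth $k-1$, and we consider only such labellings.

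Fix $P$, and let $v$ have depth $k-1$. The \textit{true child} of $v$ is its first child whose label is valid for $P_{B_{k}}$. A child is \textit{possible} if it is the true child for some reports of $B_{k}$ that differ from $P_{B_{k}}$ for at most one student. Let $V(v)$ be the number of nodes of depth $K$ that can be reached from $v$ through possible children, with $V=1$ at depth $K$. This number is finite. At a node of depth $k$, it depends only on the reports of $B_{k+1},\ldots ,B_{K}$.

Let $M=\lceil n\log _{2}|\mathcal{P}|\rceil $.

\begin{claim}
There is a labelling such that $V(\mathrm{root})\leq M$ at every $P$.
\end{claim}

\textbf{Proof of Claim 1.} Fix $P$. Explore the tree from the root, one depth at a time. At each node reached, reveal the labels in order, up to and including the first safe one, and regard all the corresponding children as reached. No possible child comes after a safe one. Hence $V(\mathrm{root})$ is at most the number of nodes reached at depth $K$.

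The number of nodes reached at any depth is one plus the number of unsafe labels revealed at nodes of smaller depth. Thus, $V(\mathrm{root})>M$ implies that at least $M$ unsafe labels are revealed. Until the $M$-th of them appears, each depth being explored has at most $M$ reached nodes, and each node yields one safe label. So at most $KM$ safe labels appear before it. Consequently, $M$ of the first $(K+1)M$ revealed labels are unsafe.

Given the past, each revealed label is unsafe with probability at most $1/(16K)$. Therefore
\begin{equation*}
\Pr (V(\mathrm{root})>M)\leq \binom{(K+1)M}{M}(16K)^{-M}\leq \left( \frac{e(K+1)}{16K}\right) ^{M}<2^{-M}.
\end{equation*}
There are $|\mathcal{P}|^{n}\leq 2^{M}$ profiles, so some labelling works for all of them. \textbf{Q.E.D.}\newline

Fix such a labelling. The \textit{true path} starts at the root and always moves to the true child. Let $\omega (P)$ be its sequence of labels. Then (i) holds.

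For $i\in B_{k}$, define another path. It follows the true path to the node $v$ of depth $k-1$. Next, consider the children of $v$ that are the true child for some report of $i$, with the other reports fixed. The path moves to the one with the largest $V$, taking the first in case of a tie. From there on, it follows true children. None of these steps depends on $P_{i}$, so we may call its sequence of labels $\omega ^{i}(P_{-i})$.

Suppose that $\omega ^{i}(P_{-i})\neq \omega (P)$. Then the child $v^{\prime \prime }$ chosen for $i$ differs from the true child $v^{\prime }$ of $v$. Both are possible at $P$, and $V(v^{\prime \prime })\geq V(v^{\prime })$. Hence $V(v^{\prime })\leq V(v)/2$. Along the true path, $V$ starts at no more than $M$, never increases, and ends at $1$. It can therefore be halved at most $\log _{2}M$ times, which proves (ii). \textbf{Q.E.D.}\newline

We use the following inequality for sampling without replacement.

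\begin{remark}
(Hoeffding (1963)) Draw $h$ entries uniformly without replacement from a finite list of numbers in $[-1,1]$. The probability that their mean exceeds the mean of the list by more than $\gamma >0$ is at most $\exp (-h\gamma ^{2}/2)$.
\end{remark}

\subsection*{Proof of Theorem 1.}

Let $\beta =m$ in part (a) and $\beta =1$ in part (b), and put
\begin{equation*}
\varepsilon =\left( \frac{\beta ^{3}dm\ln ^{2}n}{n}\right) ^{1/4}.
\end{equation*}
In both parts, the claimed bound is $100\varepsilon n$. If $\varepsilon >1/4$, the empty matching meets it. Assume $\varepsilon \leq 1/4$. Then $\ln n\geq 1$ and $m\leq n$. Since $\varepsilon ^{2}\geq \varepsilon ^{4}$, we also have
\begin{equation}
m\leq dm/\varepsilon \leq \varepsilon n/\beta .  \tag{B1}
\end{equation}
Let
\begin{equation*}
K=\left\lceil \frac{\beta \ln n}{\varepsilon }\right\rceil ,\qquad h=\left\lceil \frac{\beta ^{2}dm\ln n}{\varepsilon ^{2}}\right\rceil ,\qquad \kappa =\left\lceil \frac{29\varepsilon n}{\beta }\right\rceil .
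\end{equation*}
Then $\varepsilon n\leq Kh\leq 4\varepsilon n\leq n$ and $\kappa \leq 30\varepsilon n/\beta $. Partition $I$ into $K$ blocks whose sizes differ by at most one. Each size lies between $h$ and $2n/K$.

In part (b), let $\bar{q}_{s}=q_{s}$. In part (a), leave every school with $q_{s}\leq \kappa $ empty, and let $\bar{q}_{s}=q_{s}-\kappa $ for the others. An empty school satisfies Definition 1 with $r_{s}=q_{s}$. We apply Lemmata 1 and 2 to the remaining schools, whose number is at most $m$.

\textit{Samples.} Let $\Omega _{k}$ be the set of $h$-element subsets of $B_{k}$. For $c\in \mathcal{C}$, let $y_{s}(i)=(1,x_{s}(\{i\}))\in \mathbb{R}^{d+1}$ if $\nu _{c}(i)=s$, and let $y_{s}(i)=0$ otherwise. Call $J\in \Omega _{k}$ valid if, for every $c\in \mathcal{C}$,
\begin{equation}
\sum_{s}\left\Vert \frac{1}{h}\sum_{i\in J}y_{s}(i)-\frac{1}{|B_{k}|}\sum_{i\in B_{k}}y_{s}(i)\right\Vert \leq \frac{7\varepsilon }{\beta }.  \tag{B2}
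\end{equation}
This condition depends only on $P_{B_{k}}$. Its left-hand side is a maximum over at most $(2d+2)^{m}$ choices of a coordinate and a sign for each school. For each choice, it is the difference between the sample mean and the block mean of numbers in $[-1,1]$, because each student demands at most one school. By Remark 2, this difference exceeds $7\varepsilon /\beta $ with probability at most $n^{-24dm}$.

We take a union bound over $c$, these choices, and the at most $n(m+1)!$ report profiles of the block that differ from $P_{B_{k}}$ for at most one student. The number of events is at most
\begin{equation*}
n^{9dm}\cdot n^{3m}\cdot n^{2m+1}\leq n^{15dm}.
\end{equation*}
Thus, the fraction of unsafe samples is at most $n^{-9dm}\leq 1/(16K)$, and Lemma 3 applies. Call $i$ \textit{mistaken} at $P$ if $\omega ^{i}(P_{-i})\neq \omega (P)$. Since $\lceil n\log _{2}(m+1)!\rceil \leq n^{4}$, the number of mistaken students is at most
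\begin{equation}
\frac{2n}{K}\cdot 6\ln n\leq \frac{12\varepsilon n}{\beta }.  \tag{B3}
\end{equation}

\textit{The mechanism.} For samples $\omega =(J_{1},\ldots ,J_{K})$, give weight $|B_{k}|/h$ to each member of $J_{k}$ and weight zero to all other students. The weights sum to $n$ and are at most $2/\varepsilon $. Let $c(\omega ,P)$ minimize the clearing error with these weights over $\mathcal{C}$, with ties broken by a fixed order. It depends only on $\omega $ and the reports of the sampled students.

If $i$ belongs to a sample in $\omega ^{i}(P_{-i})$, she is unassigned. Otherwise, she receives $\nu _{c}(i)$ for $c=c(\omega ^{i}(P_{-i}),P)$. In both cases, she receives her best option from a set that contains $\emptyset $ and does not depend on her report. This proves strategy-proofness and the last sentence of the theorem.

\textit{Capacities.} Fix $P$. Let $\mu $ be the resulting assignment, and let $c^{\ast }=c(\omega (P),P)$. By Lemma 1, the weighted clearing error of $c^{\ast }$ is at most $10dm/\varepsilon $. Multiply (B2) by $|B_{k}|$ and sum over $k$. Together with (B1), this shows that the clearing error of $c^{\ast }$ with unit weights satisfies
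\begin{equation*}
\ell \leq \frac{10dm}{\varepsilon }+\frac{7\varepsilon n}{\beta }\leq \frac{17\varepsilon n}{\beta }.
\end{equation*}
A student who is not mistaken either is unassigned or receives $\nu _{c^{\ast }}(i)$. Hence, by (B3),
\begin{equation*}
\sum\nolimits_{s}\max \{0,|\mu (s)|-\bar{q}_{s}\}\leq \ell +\frac{12\varepsilon n}{\beta }\leq \kappa .
\end{equation*}
In part (a), $\mu $ is therefore a matching. In part (b), the total excess is at most $30\varepsilon n$.

\textit{Instability.} Let $E$ consist of the mistaken students and the members of the samples in $\omega (P)$. Then $|E|\leq 16\varepsilon n$, and $\mu $ agrees with $\nu _{c^{\ast }}$ outside $E$. In part (a), the reduced targets and the empty schools together contribute at most $m\kappa \leq 30\varepsilon n$. In part (b), they contribute nothing. By Lemma 2 and (B1),
\begin{equation*}
\ins(\mu ,P)\leq (17+48+30+2)\varepsilon n\leq 100\varepsilon n.
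\end{equation*}
\textbf{Q.E.D.}

\subsection*{Proof of Theorem 2.}

We use unit weights and $\bar{q}_{s}=q_{s}$, and write $\ell (c,P)$ for the clearing error. Given $c$ and an order of the students, define a matching $\mu _{c}$ as follows. The students choose one after another. Each takes her best option among $\emptyset $ and the schools for which she is eligible and which still have a seat.

\begin{claim}
If the order is uniformly random, the expected number of students with $\mu _{c}(i)\neq \nu _{c}(i)$ is at most $(1+\ln n)\ell (c,P)$.
\end{claim}

\textbf{Proof of Claim 2.} Let $F$ be the set of full schools after $j$ students have chosen. Every student $i$ seated in $F$ has $\nu _{c}(i)\in F$, because she either took $\nu _{c}(i)$ or found it full. Hence the number of remaining students with $\nu _{c}(i)\in F$ is at most $\sum_{s\in F}(D_{s}-q_{s})\leq \ell (c,P)$. The next student therefore fails to obtain $\nu _{c}(i)$ with conditional probability at most $\ell (c,P)/(n-j)$. Summing over $j=0,\ldots ,n-1$ gives the claim. \textbf{Q.E.D.}\newline

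If $dm>Q$, the empty matching has instability at most $Q\leq \sqrt{dmQ}$. Assume $dm\leq Q$, and let $\lambda =\sqrt{dm/Q}\,\ln n$. Draw a uniformly random order of the students and, for each $c\in \mathcal{C}$, an exponential random variable $\gamma _{c}$ with mean $1/\lambda $. All draws are independent.

Let $c^{\ast }(P)$ maximize $\gamma _{c}-\ell (c,P)$, with ties broken by a fixed order. Call $i$ \textit{pivotal} if $c^{\ast }(\cdot ,P_{-i})$ is not constant. A pivotal student is unassigned, and any other student $i$ receives $\mu _{c^{\ast }(P)}(i)$. The result is a matching.

Fix the draws. Whether $i$ is pivotal does not depend on her report. If she is not, her report affects neither $c^{\ast }$ nor the choices made before her turn in the definition of $\mu _{c^{\ast }}$. Hence the mechanism is strategy-proof for every realization.

Now fix $P$. The expected maximum of $|\mathcal{C}|$ independent exponential variables with mean $1/\lambda $ is at most $(1+\ln |\mathcal{C}|)/\lambda $. By Lemma 1,
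\begin{equation*}
\Ex\,\ell (c^{\ast },P)\leq 5dm+\frac{1+9dm\ln n}{\lambda }.
\end{equation*}

For every real $y$, we have $\Pr (\gamma _{c}>y+4)\geq e^{-4\lambda }\Pr (\gamma _{c}>y)$. Condition on the other variables, and take $y$ to be the value that $\gamma _{c}$ must exceed for $c$ to win. Summing over $c$ shows that the winner leads by more than $4$ with probability at least $e^{-4\lambda }\geq 1-4\lambda $. In that event nobody is pivotal, because one report changes each clearing error by at most $2$. Otherwise, at most $Q$ students lose the seats that they hold in $\mu _{c^{\ast }}$.

The order is independent of $c^{\ast }$. By Claim 2 and Lemma 2, the expected instability is at most
\begin{equation*}
(4+3\ln n)\left( 5dm+\frac{1+9dm\ln n}{\lambda }\right) +12\lambda Q+2m.
\end{equation*}
Since $dm\leq \sqrt{dmQ}$, this is at most $C\sqrt{dmQ}\,\ln n$ for an absolute constant $C$. \textbf{Q.E.D.}

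\section*{Appendix C}

Here we prove Theorem 3. The market consists of $k$ copies of the following district. Students find the schools of other districts unacceptable, and have no types and score zero there.

A district has schools $a$ and $a^{\prime }$ with $3N/2$ seats each, and schools $b$ and $b^{\prime }$ with $8N$ seats each. Its students are as follows.

\begin{center}
\begin{tabular}{|l|l|l|l|l|}
\hline
Group & Size & Acceptable schools & Types at $b$ & Types at $b^{\prime }$ \\ \hline
$G=\{g_{1},\ldots ,g_{N}\}$ & $N$ & $a,a^{\prime },b$ or $a^{\prime },a,b^{\prime }$ & $1$ & $1$ \\ \hline
$H=\{h_{1},\ldots ,h_{N}\}$ & $N$ & $a,b$ & $1,2$ & none \\ \hline
$H^{\prime }=\{h_{1}^{\prime },\ldots ,h_{N}^{\prime }\}$ & $N$ & $a^{\prime }$ & none & none \\ \hline
$L_{1}$ & $2N$ & $b,a$ & $1$ & none \\ \hline
$L_{2}$ & $2N$ & $b,a^{\prime }$ & $2$ & none \\ \hline
$L_{3}$ & $2N$ & $b^{\prime },a^{\prime }$ & none & $1$ \\ \hline
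\end{tabular}
\end{center}

Every school has $\underline{\sigma }^{s}=0$. Schools $a$ and $a^{\prime }$ give no bonuses. School $a$ uses positive scores that rank $L_{1}$ first, followed by $g_{1},h_{1},g_{2},h_{2},\ldots ,g_{N},h_{N}$ in strict order. Likewise, $a^{\prime }$ ranks $L_{2}\cup L_{3}$ first, followed by $g_{1},h_{1}^{\prime },\ldots ,g_{N},h_{N}^{\prime }$. At $b$ and $b^{\prime }$, the bonuses are $\alpha _{t}(x_{t})=-x_{t}/(16N)$. There, the members of $G\cup H$ have score $1$, and the members of $L_{1}\cup L_{2}\cup L_{3}$ have score $1/8$. All other scores are zero. Thus, a member of $L_{1}\cup L_{2}\cup L_{3}$ is acceptable to her first choice if and only if the count of her type is at most $2N$.

Only the preferences of $G$ vary. Write $\xi _{i}=1$ if $g_{i}$ has the first preference in the table, and $\xi _{i}=-1$ if she has the second. Draw these signs independently and uniformly in all districts. Let $\mu $ be the outcome of a strategy-proof random mechanism.

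Fix a district. Put $Z_{j}=\xi _{1}+\cdots +\xi _{j}$ with $Z_{0}=0$, and let $Z=Z_{N}$ and $Z^{\ast }=\max_{j}|Z_{j}|$. Let
\begin{equation*}
Y=\sum_{i:\,\mu (g_{i})\in \{a,a^{\prime }\}}\xi _{i}.
\end{equation*}
Under both preferences, $a$ and $a^{\prime }$ are the two best options of $g_{i}$. By strategy-proofness, her probability of receiving one of them does not depend on $\xi _{i}$, whatever the others report. Hence
\begin{equation}
\Ex\,Y=0.  \tag{C1}
\end{equation}

For each realization, choose $(E,r)$ attaining $\ins(\mu ,P)$, and call the students outside $E$ \textit{regular}. Let
\begin{equation*}
\rho =1+r_{a}+r_{a^{\prime }}+r_{b}+r_{b^{\prime }}+|E^{\prime }|,
\end{equation*}
where $E^{\prime }$ consists of the members of $E$ who belong to the district or are assigned to its schools. The sum of $\rho $ over the districts is at most $k+2\ins(\mu ,P)$. We write $A\lesssim B$ if $A-B$ is at most an absolute constant times $\rho $, and $A\approx B$ if both $A\lesssim B$ and $B\lesssim A$.

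\begin{claim}
Let $\psi (z)=z$ for $z\leq 0$ and $\psi (z)=z/2$ for $z>0$. There is an absolute constant $C$ such that, in every realization,
\begin{equation*}
Y\leq \psi (Z)+C\rho +2Z^{\ast }\cdot \mathbf{1}\{|Z|\leq C\rho \}.
\end{equation*}
\end{claim}

\textbf{Proof of Claim 3.} If $\rho \geq N$, the inequality holds with $C=2$. Assume $\rho <N$.

First, consider $b$ and $b^{\prime }$. Each holds fewer than $7N$ students, so its vacancies exceed its tolerance. Its type counts are at most $4N$, so the members of $G\cup H$ are acceptable at all count vectors within the tolerance. By \textbf{NW}, no regular member of $G\cup H$ desires $b$ or $b^{\prime }$.

Let $l$ be the number of members of $L_{1}$ at $b$, and let $l^{\prime }\leq 2N$ be the number of members of $G\cup H$ at $b$. If a regular member of $L_{1}$ is at $b$, then \textbf{IR} gives $l+l^{\prime }\leq 2N+\rho $. Otherwise $l\leq \rho $, and the same bound holds. If a regular member of $L_{1}$ is not at $b$, then \textbf{NW} gives $l+l^{\prime }\geq 2N-\rho $. Otherwise $l\geq 2N-\rho $, and the same bound holds. The same argument applies to $L_{2}$ and $L_{3}$. Hence
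\begin{equation}
\begin{aligned}
|L_{1}\setminus \mu (b)|&\approx |(G\cup H)\cap \mu (b)|, \\
|L_{2}\setminus \mu (b)|&\approx |H\cap \mu (b)|, \\
|L_{3}\setminus \mu (b^{\prime })|&\approx |G\cap \mu (b^{\prime })|.
\end{aligned}
\tag{C2}
\end{equation}

Second, we define a cutoff $p\in \{0,\ldots ,N\}$ for $a$. If no regular student desires $a$, let $p=N$. Otherwise, take a regular student with the highest priority among those who desire $a$. Let $p=j-1$ if she is $g_{j}$ or $h_{j}$, and let $p=0$ if she is in $L_{1}$. By this definition, \textbf{F} and \textbf{NW}:
\begin{itemize}
\item a regular $g_{i}$ or $h_{i}$ does not desire $a$ if $i\leq p$, and is not at $a$ if $i\geq p+2$;

\item if $p>0$, then every regular member of $L_{1}$ who is not at $b$ is at $a$;

\item if $p<N$, then $|\mu (a)|\approx 3N/2$.
\end{itemize}
Define $p^{\prime }$ for $a^{\prime }$ in the same way, with $H^{\prime }$ and $L_{2}\cup L_{3}$ in place of $H$ and $L_{1}$.

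Offer each $g_{i}$, $h_{i}$ and $h_{i}^{\prime }$ the options $b$, $b^{\prime }$ and $\emptyset $, together with $a$ if $i\leq p$ and $a^{\prime }$ if $i\leq p^{\prime }$. By the facts above, every regular such student with $i\notin \{p+1,p^{\prime }+1\}$ receives her best offer under $\mu $. Let $n_{s}$ be the number of members of $G$ whose best offer is $s$, and let $\Delta =n_{a}+n_{b}-N/2$. Then $n_{a^{\prime }}+n_{b^{\prime }}=N/2-\Delta $, and
\begin{equation}
\Delta =\frac{Z}{2}-|\{i:p<i\leq p^{\prime },\ \xi _{i}=1\}|+|\{i:p^{\prime }<i\leq p,\ \xi _{i}=-1\}|.  \tag{C3}
\end{equation}
Moreover,
\begin{equation}
Y\approx Z_{\max \{p,p^{\prime }\}}.  \tag{C4}
\end{equation}

Third, we count the students at $a$ and $a^{\prime }$. By (C2),
\begin{align*}
|\mu (a)|& \lesssim n_{a}+p+(n_{b}+N-p)=3N/2+\Delta , \\
|\mu (a^{\prime })|& \lesssim n_{a^{\prime }}+p^{\prime }+(N-p)+n_{b^{\prime }}=3N/2-\Delta +p^{\prime }-p.
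\end{align*}
The first relation holds with $\approx $ if $p>0$, and the second does if $p^{\prime }>0$. Comparing with the capacities, we obtain
\begin{align*}
p>0& \Rightarrow \Delta \lesssim 0, & p<N& \Rightarrow \Delta \gtrsim 0, \\
p^{\prime }>0& \Rightarrow p^{\prime }-p\lesssim \Delta , & p^{\prime }<N& \Rightarrow p^{\prime }-p\gtrsim \Delta .
\end{align*}

Suppose $p<N$, so that $\Delta \gtrsim 0$. If $p^{\prime }\geq p$, then (C3) gives $Z/2\geq \Delta $. If $p^{\prime }<p$, then $p-p^{\prime }\lesssim -\Delta \lesssim 0$, and (C3) gives $Z/2\approx \Delta $. In both cases, $Z\gtrsim 0$.

Suppose $p>0$, so that $\Delta \lesssim 0$. If $p^{\prime }\leq p$, then (C3) gives $Z/2\leq \Delta $. If $p^{\prime }>p$, then $p^{\prime }-p\lesssim \Delta \lesssim 0$, and (C3) gives $Z/2\approx \Delta $. In both cases, $Z\lesssim 0$.

Finally, let $C$ be a sufficiently large absolute constant. If $Z<-C\rho $, then $p=N$, and (C4) gives $Y\approx Z$. If $Z>C\rho $, then $p=0$. In that case, either $p^{\prime }=0$ or $p^{\prime }\lesssim \Delta \leq Z/2$, so (C4) gives $Y\lesssim Z/2$. If $|Z|\leq C\rho $, then (C4) gives $Y\lesssim Z^{\ast }\leq \psi (Z)+2Z^{\ast }$. \textbf{Q.E.D.}\newline

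We now complete the proof of Theorem 3. Let $\delta =\Ex\rho /\sqrt{N}$, so that $\delta \geq 1/\sqrt{N}$. We show that $\delta $ is bounded below by an absolute constant, and we may assume $\delta \leq 1$.

Since $\Ex Z^{2}=N$ and $\Ex Z^{4}\leq 3N^{2}$, H\"{o}lder's inequality gives $\Ex|Z|\geq \sqrt{N/3}$. By symmetry,
\begin{equation*}
\Ex\,\psi (Z)=-\Ex|Z|/4\leq -\sqrt{N}/7.
\end{equation*}
The variable $Z$ is even and takes each value with probability at most $1/\sqrt{N}$. By Markov's inequality,
\begin{equation*}
\Pr (|Z|\leq C\rho )\leq \Pr (\rho >\sqrt{\delta N})+\Pr (|Z|\leq C\sqrt{\delta N})\leq (C+2)\sqrt{\delta }.
\end{equation*}
Doob's maximal inequality gives $\Ex(Z^{\ast })^{2}\leq 4N$. Take expectations in Claim 3, and use (C1) and the Cauchy--Schwarz inequality. After dividing by $\sqrt{N}$, we have
\begin{equation*}
\frac{1}{7}\leq C\delta +4\sqrt{C+2}\,\delta ^{1/4}.
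\end{equation*}
Hence $\delta \geq \delta _{0}$ for an absolute constant $\delta _{0}>0$. Summing over the districts,
\begin{equation*}
\Ex\,\ins(\mu ,P)\geq \frac{k(\delta _{0}\sqrt{N}-1)}{2}.
\end{equation*}
For $N\geq 4/\delta _{0}^{2}$, this is at least $k\delta _{0}\sqrt{N}/4$. The same lower bound holds conditionally on at least one preference profile. Since $\sqrt{mQ}=k\sqrt{76N}$, the theorem follows. \textbf{Q.E.D.}

\end{document}
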